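# The Cost of Summing Independent Levels in Multilevel Value-at-Risk and Expected Shortfall Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilevel stochastic approximation (MLSA) algorithm of Crépey, Frikha and Louzi estimates the value-at-risk (VaR) and expected shortfall (ES) of a conditional expectation by adding the outputs of independent levels. We determine, up to one logarithm, the minimax cost at accuracy $\varepsilon$ of all estimators of this form. A level may compute any function of its simulated cash flows, but its sample sizes are set in advance. For the VaR, assume a first-order bias, a bounded conditional variance, and convergent $s$-Hölder densities that are bounded below near the VaR. The cost exponent is then $\max\{5/2,3/(1+s)\}$, and MLSA attains it. For the ES, assume a first-order bias and a bounded $p$-th moment of the inner noise, $p\ge2$, but no uniform lower bound on the density. The exponent is then $2+2/p$. At $s=0$ and $p=2$, summing independent levels thus gains at most a logarithm over the $\varepsilon^{-3}$ cost of plain nested simulation. Estimators that pool their levels cost $O(\varepsilon^{-5/2})$ and $O(\varepsilon^{-2}|\ln\varepsilon|^2)$ on the same classes. Up to logarithms, the lower bounds persist if the sum is replaced by any function of polylogarithmically many bits reported by the levels.

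**Keywords.** value-at-risk; expected shortfall; multilevel Monte Carlo; stochastic approximation; minimax lower bound; communication complexity

**MSC.** 65C05; 62L20; 62C20; 91G60

## 1 Introduction

The future loss of a derivatives portfolio is a conditional expectation. It is often approximated by averaging $K=1/h$ simulated cash flows in each scenario. When this creates a bias of order $h$, plain nested estimation of the VaR or ES to accuracy $\varepsilon$ costs $O(\varepsilon^{-3})$; see Gordy and Juneja [10].

Both risk measures solve an optimisation problem [15], so the multilevel method of Giles [8] can be applied in two ways. Frikha [7] telescopes the *solutions*: each level solves its own pair of problems, and the differences are added. Dereich and Müller-Gronbach [5] telescope the *function whose zero is sought*, and solve a single problem. The first way needs no exchange of information between levels. Crépey, Frikha and Louzi [2] follow it and obtain the complexities $\varepsilon^{-5/2}$, at best, for the VaR and $\varepsilon^{-2}|\ln\varepsilon|^2$ for the ES. Their Assumptions 3.5 and 4.4 require the loss densities to be Lipschitz, to be locally bounded below, and to converge at a rate better than $h^{1/4}$.

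We ask whether these conditions come from the proof, from the stochastic approximation recursion, or from the decision to sum independent levels. Call an estimator *additive* if it sums arbitrary statistics of independent levels with preassigned sample sizes. Call it *pooled* if it may process such levels jointly. We obtain the following cost exponents on the classes of Assumptions 3.1 and 4.1. There $0\le s\le r\le1$, the bias is $O(h^{(1+r)/2})$, and the densities are $s$-Hölder and converge at the rate $h^{r/2}$.

| Problem | Additive (sharp) | Pooled |
|---|---|---|
| VaR | $\max\{2+\frac1{1+r},\ \frac4{1+r},\ \frac{2+2/(1+r)}{1+s}\}$ | $2+\frac1{1+r}$ (sharp) |
| VaR, $r=1$ | $\max\{\frac52,\frac3{1+s}\}$ | $\frac52$ (sharp) |
| ES, no density lower bound | $2+\frac2p$ | at most $2$, with a factor $\ln^2\varepsilon$ |

Each of the three conditions therefore reflects a limit on every additive estimator.

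- Under a uniform first-order bias, MLSA keeps the complexity $\varepsilon^{-5/2}$ down to the Hölder exponent $1/5$. No additive estimator keeps it below $1/5$.
- On the diagonal $r=s$, additive estimators match pooled ones exactly when $r/2\ge1/4$. The exponent $1/4$ of [2] is a true threshold on this scale.
- Without a lower bound on the density, additive ES estimation is polynomially more expensive than pooled estimation for every finite $p$.

The mechanism is as follows. Detecting a shift of size $w$ in the loss distribution takes about $w^{-2}$ scenarios. Detecting an oscillation of wavelength $\delta$ takes about $\delta^{-2}$ cash flows per scenario. We build models whose VaR or ES depends on the two features jointly, in a way that no sum can reproduce. The fine levels must then detect both, and the two costs multiply.

The closest lower bounds that we know of constrain the sampling and leave the processing free. Wang et al. [16] compare uniform and adaptive sampling for quantiles and trimmed means. We borrow from them a transport bound and the idea of hiding an oscillation under Gaussian noise. Nguyen [14] compares preassigned and adaptive sampling for optimised convex penalties. Yang et al. [17] compare the two ways of telescoping numerically, in Bayesian optimisation. We know of no earlier lower bound that separates them. Our counting step is the classical one for the index problem [11] and for addressing with simultaneous messages [1]. For communication constraints in statistics, see Zhang et al. [18].

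Faster rates are known outside the additive class. Data-dependent inner sample sizes give $\varepsilon^{-2}$, up to logarithms, for loss probabilities [9] and for the VaR [4]. Our lower bounds do not cover these methods. Liang et al. [13] reach $\varepsilon^{-2}$ for the ES with a pooled estimator, assuming a smooth density that is positive at the VaR.

Section 2 defines the estimators. Sections 3 and 4 state the results for the VaR and the ES. Section 5 constructs the hard models. Appendices A–E contain the remaining proofs.

## 2 Baseline setup

### 2.1 Value-at-risk and expected shortfall

Fix $\alpha\in(0,1)$. A *model* consists of independent random variables $Y,Z$ and a cash flow $\varphi(Y,Z)\in L^2$. For $h=1/K\in\mathcal H:=\{1,\frac12,\frac13,\dots\}$, set
$$X_0=\mathbb E[\varphi(Y,Z)\mid Y],\qquad X_h=\frac1K\sum_{k=1}^K\varphi(Y,Z^{(k)}),$$
where the $Z^{(k)}$ are independent copies of $Z$, independent of $Y$. The vector of these $K$ cash flows is a *row of length $K$*.

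For $h\in\overline{\mathcal H}=\mathcal H\cup\{0\}$, let $F_h$ and $f_h$ be the distribution function and density of $X_h$. In all our models the $\alpha$-quantile $\xi^h_\star$ of $X_h$ is unique. By [15], it minimises
$$V_h(\xi)=\xi+\frac1{1-\alpha}\mathbb E[(X_h-\xi)^+],$$
and $\chi^h_\star=\min V_h$ is the ES of $X_h$. The targets are $\xi_\star^0$ and $\chi_\star^0$.

### 2.2 Multilevel schemes

**Definition 2.1.** A *scheme* draws a seed $S$, whose law does not depend on the model. The seed determines a finite list of pairs $(N_j,K_j)$. Level $j$ receives an array $\mathcal D_j$ of $N_j$ rows of length $K_j$, and all rows are independent given $S$. The cost is $\mathbb E\sum_jN_jK_j$. The scheme is

- *pooled* if its output is any measurable function of $S$ and all the arrays;
- *additive* if its output is $\sum_jT_j(\mathcal D_j,S)$, for any measurable real functions $T_j$;
- *$b$-bit* if each level reports $b_j(S)$ bits computed from $(\mathcal D_j,S)$, with $\sum_jb_j(S)\le b$, and the output is any measurable function of $S$ and the reports.

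It is *$\varepsilon$-accurate* on a class if, in every model of the class, its error exceeds $\varepsilon$ with probability at most $1/10$.

A mean error bound $C\varepsilon$ gives $\varepsilon$-accuracy after rescaling $\varepsilon$ by a constant.

Take $h_\ell=2^{-\ell}$. The MLSA estimator of [2], with step sizes $\gamma_1/n$ and $\gamma:=\gamma_1/(1-\alpha)$, is
$$\xi^{\rm ML}=\xi^{h_0}_{N_0}+\sum_{\ell=1}^L\big(\xi^{h_\ell}_{N_\ell}-\xi^{h_{\ell-1}}_{N_\ell}\big),\qquad \xi^h_n=\xi^h_{n-1}-\frac\gamma n\big(\mathbf 1_{\{X_h^{(n)}\le\xi^h_{n-1}\}}-\alpha\big),\quad\xi^h_0=0.\tag{2.1}$$
The two recursions of a level use the same rows, the coarse one reading the first half of each. This scheme is additive. So are its ES counterpart, its averaged version [3], its antithetic and weighted versions, and the versions that use empirical quantiles or empirical shortfalls within each level.

Positive constants $c,C$ may depend on $\alpha$, $\gamma$ and the class parameters. They never depend on the model, $h$, $n$, $b$ or $\varepsilon$. Throughout, $\varepsilon$ is sufficiently small.

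## 3 Value-at-risk

Let $0\le s\le r\le1$ and $A\ge1$.

**Assumption 3.1** (the class $\mathcal V(r,s)$). For all $h\in\overline{\mathcal H}$, the density $f_h$ is continuous and

(i) $|\xi^h_\star|\le A$, $\|f_h\|_\infty\le A$, and $|f_h(x)-f_h(y)|\le A|x-y|^s$ for $x\ne y$;

(ii) $\|F_h-F_0\|_\infty\le Ah^{(1+r)/2}$ and $\|f_h-f_0\|_\infty\le Ah^{r/2}$ if $h>0$;

(iii) $f_h\ge1/A$ on $[\xi^h_\star-1,\xi^h_\star+1]$;

(iv) $\operatorname{Var}(\varphi(Y,Z)\mid Y)\le1$ almost surely.

The case $r=s=1$ is a uniform counterpart of the setting of [2]. Put
$$\lambda=\frac2{1+r},\qquad\bar r=r\wedge\frac12,\qquad a(r,s)=\max\Big\{2+\frac\lambda2,\ 2\lambda,\ \frac{2+\lambda}{1+s}\Big\}.$$

### 3.1 Convergence analysis

**Proposition 3.2.** Let Assumption 3.1 hold and let $\gamma\ge2A$. For $h\in\mathcal H$, write $\tau=h^{1/\lambda}$ and $e_n^h=\xi_n^h-\xi_\star^h$. Then, for $n\ge1$,
$$|\xi^h_\star-\xi^0_\star|\le C\tau,\qquad\|e^h_n\|_4\le Cn^{-1/2}.$$
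The two recursions of a level satisfy
$$\|e^h_n-e^{2h}_n\|_2\le C\Big(\frac{h^{\bar r/2}}{\sqrt n}+\frac1n+\min\Big\{\frac{\tau^s}{\sqrt n},\frac\tau{n^{s/2}}\Big\}\Big).\tag{3.1}$$

*Proof.* See Appendix A.

In particular, a single level reaches accuracy $\varepsilon$ at cost $O(\varepsilon^{-2-\lambda})$.

### 3.2 Complexity analysis

**Theorem 3.3.** Uniformly on $\mathcal V(r,s)$, a root mean square error $C\varepsilon$ for the VaR is achieved

(i) by MLSA (2.1), with $\gamma\ge2A$ and suitable $L,N_0,\dots,N_L$, at cost at most $C\varepsilon^{-a(r,s)}$;

(ii) by a pooled scheme, at cost at most $C\varepsilon^{-2-\lambda/2}$.

*Proof.* See Appendix B.

Part (ii) is an instance of the approach of [5] and serves as the benchmark. The first main result is that no additive scheme improves on (i) by more than a logarithm.

**Theorem 3.4.** Let $A$ be large enough, depending on $\alpha$. Consider a scheme that is $\varepsilon$-accurate for the VaR on $\mathcal V(r,s)$.

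(i) If it is additive, then
$$\boxed{\mathrm{Cost}\ge c\,\frac{\varepsilon^{-a(r,s)}}{|\ln\varepsilon|}.}$$

(ii) If it is $b$-bit with $1\le b\le\varepsilon^{-1/8}$, then $\mathrm{Cost}\ge c\,\varepsilon^{-a(r,s)}/(b^8|\ln\varepsilon|)$.

(iii) If it is pooled, then $\mathrm{Cost}\ge c\,\varepsilon^{-2-\lambda/2}$.

*Proof.* See Section 5.3.

**Remark 3.5.** The additive exponent exceeds the pooled one exactly when $r<1/2$ or $s<1/(3+2r)$. At $s=0$ it equals the single-level exponent $2+\lambda$. Part (iii) is a routine two-point bound. The new obstructions are the other two terms of $a(r,s)$.

## 4 Expected shortfall

Let $2\le p<\infty$.

**Assumption 4.1** (the class $\mathcal E(p)$). Assumptions 3.1(i) and (ii) hold with $r=s=1$. Moreover, for all $h\in\overline{\mathcal H}$, $f_h>0$ and
$$\|V_h-V_0\|_\infty\le Ah,\qquad\mathbb E[X_0^2]\le A,\qquad\mathbb E|\varphi(Y,Z)-X_0|^p\le A.$$

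The densities are Lipschitz, the biases are of first order, and the moment condition is that of [2, (4.4)]. The densities are positive, but they have no common lower bound.

### 4.1 Convergence analysis

For levels $h_\ell=h_02^{-\ell}$, $0\le\ell\le L$, define the pooled objective
$$\widehat V(\xi)=\xi+\frac1{1-\alpha}\sum_{\ell=0}^L\frac1{N_\ell}\sum_{i=1}^{N_\ell}\Big[(X^{(\ell,i)}_{h_\ell}-\xi)^+-(X^{(\ell,i)}_{h_{\ell-1}}-\xi)^+\Big],$$
with the convention $X_{h_{-1}}=-A$. Multilevel approximation of this objective goes back at least to Krumscheid and Nobile [12]. Write $\widehat{\rm ES}_N$ for the ES of the empirical distribution of $N$ samples.

**Proposition 4.2.** (i) On $\mathcal E(p)$,
$$\mathbb E\sup_{|\xi|\le A}|\widehat V(\xi)-V_{h_L}(\xi)|^2\le C\Big(\frac1{N_0}+\sum_{\ell=1}^L\frac{h_\ell}{N_\ell}\Big).$$

(ii) For $N$ independent copies of any integrable pair $(X,X')$,
$$\mathbb E\big|\widehat{\rm ES}_N(X)-\widehat{\rm ES}_N(X')-{\rm ES}(X)+{\rm ES}(X')\big|\le C\|X-X'\|_p\,N^{-\frac{p-1}{2p}}.$$

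*Proof.* See Appendix C.

### 4.2 Complexity analysis

**Theorem 4.3.** Consider $\varepsilon$-accurate estimation of the ES on $\mathcal E(p)$, with $A$ large enough depending on $\alpha$ and $p$.

(i) Some pooled scheme has cost at most $C\varepsilon^{-2}|\ln\varepsilon|^2$.

(ii) Some additive scheme has cost at most $C\varepsilon^{-2-2/p}$.

(iii) Every additive scheme has
$$\boxed{\mathrm{Cost}\ge c\,\frac{\varepsilon^{-2-2/p}}{|\ln\varepsilon|}.}$$
For $b$-bit schemes with $1\le b\le\varepsilon^{-1/8}$, this bound holds after division by $b^7$.

*Proof.* In (i) and (ii), let $L\ge0$ be the least integer with $h_L\le\varepsilon$. The bias is then at most $A\varepsilon$.

(i) Take $h_0=1$ and $N_\ell=\lceil\varepsilon^{-2}Lh_\ell\rceil$, and return $\min_{|\xi|\le A}\widehat V(\xi)$. Proposition 4.2(i) bounds the error by $C\varepsilon$. The cost is $O(\varepsilon^{-2}L^2)$.

(ii) Fix $\nu\in(1,\frac p{p-1})$. Take $h_0=1/\lceil\varepsilon^{-2/p}\rceil$ and $N_\ell=\lceil\varepsilon^{-2}2^{-\nu\ell}\rceil$. Level $0$ returns the minimum over $[-A,A]$ of its empirical objective. By Proposition 4.2(i) with one level, its mean error is at most $C\varepsilon$.

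Level $\ell\ge1$ returns $\widehat{\rm ES}_{N_\ell}(X_{h_\ell})-\widehat{\rm ES}_{N_\ell}(X_{h_{\ell-1}})$. The Marcinkiewicz–Zygmund inequality, applied given $Y$, yields $\|X_h-X_0\|_p\le C\sqrt h$. By Proposition 4.2(ii), the mean error of level $\ell$ is at most
$$C\varepsilon\,2^{-\frac\ell2(1-\nu\frac{p-1}p)}.$$
These errors sum to $O(\varepsilon)$. Since $\nu>1$, the cost is $O(\varepsilon^{-2}/h_0+1/h_L)=O(\varepsilon^{-2-2/p})$.

(iii) See Section 5.4. ∎

**Remark 4.4.** The sample sizes in (i) are the ES-focused ones of [2]. The samples drawn by MLSA therefore suffice on all of $\mathcal E(p)$, although no sum of level-wise statistics of them does. This is consistent with [2], whose constants depend on a lower bound for the density.

## 5 Case studies: the hard models

Constants in this section do not depend on $A$. The constant $\kappa\ge1$ is chosen large enough, and in inequalities that display $\kappa$, the constant $C$ does not depend on it. For additive schemes we set $b=5$. In all cases, $m=8b\le8\varepsilon^{-1/8}$.

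### 5.1 A reduction

Let $m'\in\{1,m\}$. Consider models indexed by a table $\theta\in\{-1,1\}^{m\times m'}$ and an address $(u,t)$, where $0\le u<m$ and $0\le t<m'$ are integers. Let $P^K_{\theta,u,t}$ be the law of a row of length $K$. When $m'=1$ we omit $t$.

**Lemma 5.1.** Suppose that the following hold for some $K_*,\eta>0$.

(a) The target equals $y_{u,t}+\theta_{u,t}z$, where $y_{u,t}$ does not depend on $\theta$ and $z=z(\theta,u,t)\in[3\varepsilon,13\varepsilon]$.

(b) For $K\le K_*$, $\mathrm{KL}(P^K_{\theta,u,t}\|Q^K)\le C\varepsilon^5$. Here the law $Q^K$ depends only on $(\theta,u)$ if $m'=m$, and only on $u$ if $m'=1$.

(c) For all $K$, $\mathrm{KL}(P^K_{\theta,u,t}\|P^K_{\theta,0,t})\le\eta$.

Then every additive or $b$-bit scheme that is $\varepsilon$-accurate on these models has cost at least $c\min\{K_*/\eta,\varepsilon^{-5}\}$.

*Proof.* See Appendix D.

All our claimed lower bounds are $O(\varepsilon^{-4})$, so only $K_*/\eta$ matters below.

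### 5.2 Model setting

Let $Y=(B,X_0)$ with $B\in\{0,1\}$. The loss $X_0$ has sub-density $q$ on $\{B=0\}$ and sub-density $g$ on $\{B=1\}$. The cash flow is
$$\varphi(Y,Z)=X_0+\sigma BZ,\qquad Z\sim\mathcal N(0,1).$$
Thus $f_h=q+g*\mathcal N_{h\sigma^2}$, where $\mathcal N_v$ is the centred Gaussian law of variance $v$.

Let $0\le v\le\sigma^2/K$. A row of length $K$ can be generated from $(B,X_0+\sqrt vBZ)$ without knowing $q$ or $g$. If $B=1$, add independent Gaussian noise to obtain the row mean, then add the Gaussian residuals, which are independent of that mean. If $B=0$, repeat the value. Data processing and $\mathrm{KL}\le\chi^2$ give, for two models with the same $\sigma$,
$$\mathrm{KL}(P^K_{q,g}\|P^K_{\tilde q,\tilde g})\le\int\frac{(q-\tilde q)^2}{\tilde q}+\int\frac{((g-\tilde g)*\mathcal N_v)^2}{\tilde g*\mathcal N_v}.\tag{5.1}$$

We fix three smooth functions.

- The probability density $\rho$ has $\alpha$-quantile $0$ and a bounded derivative. It equals a constant $\rho_0$ on $[-2,2]$ and satisfies $c\le(1+x^2)^2\rho(x)\le C$.
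- The cutoff $\zeta$ is supported in $[-2,2]$ and equals $1$ on $[-1,1]$.
- The even real Schwartz function $\psi$ satisfies $\psi(0)=1$, vanishes at the other integers, and has $\widehat\psi=0$ on $(-1,1)$.

For the last one, take $\psi(x)=\psi_0(x)\cos(2\pi x)\frac{\sin\pi x}{\pi x}$, where $\psi_0$ is even and real, $\psi_0(0)=1$ and $\widehat\psi_0\in C_c^\infty(-1,1)$.

For $\delta\le1/m$ and $\theta\in\{-1,1\}^m$, put $\Psi_\theta(x)=\sum_{j=0}^{m-1}\theta_j\psi(x/\delta-j)$. Then
$$\Psi_\theta(u\delta)=\theta_u,\qquad|\Psi_\theta^{(i)}|\le C\delta^{-i}\rho\quad(0\le i\le3).\tag{5.2}$$
Indeed, $\sum_j|\psi^{(i)}(\cdot-j)|$ is bounded. For $|x|>2$, all the arguments $x/\delta-j$ have modulus at least $|x|/2$, so the sum is $O(x^{-4})$. The same derivative bounds hold for $\psi(\cdot/\delta)$.

**Lemma 5.2.** Let $\varepsilon\le\delta\le1$ and $v=14\delta^2|\ln\varepsilon|$. If $|k|\le\rho/2$ and $\widehat k=0$ on $(-1/\delta,1/\delta)$, then
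$$\int\frac{(k*\mathcal N_v)^2}{\rho*\mathcal N_v}\le C\varepsilon^5.$$

*Proof.* See Appendix E.

Suppose that $g=\mu(\rho+k)$ with $\mu\le1$ and $k$ as in the lemma. By (5.1), the divergence from the model with $k$ deleted is at most $C\varepsilon^5$ for every row of length at most
$$K_*=\frac{\sigma^2}{14\delta^2|\ln\varepsilon|}.\tag{5.3}$$

### 5.3 Proof of Theorem 3.4

Take $\sigma=1$, $q=\rho/2-U'$ and $g=\rho/2-W'$, where $U$ and $W$ are smooth and vanish at infinity. Call $(U,W)$ *admissible* if $|U'|,|W'|\le\rho/4$, and if $U'$ is $s$-Hölder and $W'$ is $r$-Hölder with constants at most $C$.

An admissible pair defines a model of $\mathcal V(r,s)$ when $A$ is large. Indeed, $\mathbb E[X_h^2]\le C$ bounds $|\xi^h_\star|$, and $f_h\ge\rho/4$ then gives (iii). Both $q$ and $g$ are bounded and $s$-Hölder, which completes (i). Since $g$ is $r$-Hölder and $Z$ is centred, Taylor's formula gives (ii). Condition (iv) is immediate.

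To check Hölder bounds, we use that $|k|\le C\delta^r$ and $|k'|\le C\delta^{r-1}$ imply $|k(x)-k(y)|\le2C|x-y|^r$.

On $[-2,2]$,
$$F_0(x)=\alpha+\rho_0x-U(x)-W(x),\qquad\rho_0/2\le f_0(x)\le3\rho_0/2.$$
Hence, for $|y|\le1$,
$$F_0(y)=\alpha\mp6\rho_0\varepsilon\quad\Longrightarrow\quad\pm(\xi^0_\star-y)\in[4\varepsilon,12\varepsilon].\tag{5.4}$$

*Step 1. The exponent $2\lambda$.* Here only the fine levels see the table, and only the coarse levels see the address. Let $m'=1$ and
$$\delta=(\kappa\varepsilon)^{1/(1+r)},\qquad U=\rho_0u\delta\,\zeta,\qquad W=6\rho_0\varepsilon\,\Psi_\theta.$$
We have $m\delta\to0$ as $\varepsilon\to0$. By (5.2), $|W'|\le C\kappa^{-1}\delta^r\rho$ and $|W''|\le C\delta^{r-1}$. The pair is therefore admissible.

Since $F_0(u\delta)=\alpha-6\rho_0\varepsilon\theta_u$, (5.4) gives condition (a) of Lemma 5.1 with $y_u=u\delta$. Condition (b) holds with (5.3), taking for $Q^K$ the row law of the model with $W=0$. By (5.1), condition (c) holds with $\eta=Cm^2\delta^2$. Thus
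$$\mathrm{Cost}\ge\frac c{m^2\delta^4|\ln\varepsilon|}\ge\frac{c\,\varepsilon^{-2\lambda}}{b^2|\ln\varepsilon|}.$$

*Step 2. The exponent $(2+\lambda)/(1+s)$.* Now all levels may see the table, but the address is split between them. Let $m'=m$ and
$$w=(\kappa\varepsilon)^{1/(1+s)},\qquad\delta=(\kappa m^3w)^{1/(1+r)},\qquad x_{u,t}=(u+mt)w.$$
Then $m^3w=O(\varepsilon^{1/8})$, so $\kappa m^3w\le\delta\le1$. Define
$$U(x)=\rho_0uw\,\zeta(x)+6\rho_0\varepsilon\sum_{u',t'}\theta_{u',t'}\,\zeta\Big(\frac{8(x-x_{u',t'})}w\Big),\qquad W(x)=\rho_0tmw\,\psi(x/\delta).$$
The bumps in the table term have disjoint supports inside $[-2,2]$. Its first two derivatives are therefore bounded by $C\kappa^{-1}w^s$ and $Cw^{s-1}$. Again $|W'|\le C\kappa^{-1}\delta^r\rho$ and $|W''|\le C\delta^{r-1}$. The pair is admissible, with or without the table term.

Let $y_{u,t}$ be the VaR of the model without the table term. Since $\psi$ is even, the distribution function of that model at $x_{u,t}$ differs from $\alpha$ by
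$$\rho_0tmw\,|1-\psi(x_{u,t}/\delta)|\le Cm^2w\,(m^2w/\delta)^2\le C\kappa^{-2}w.$$
Hence $|y_{u,t}-x_{u,t}|\le w/8$. At $y_{u,t}$ the bump indexed by $(u,t)$ equals $1$ and the others vanish. So $F_0(y_{u,t})=\alpha-6\rho_0\varepsilon\theta_{u,t}$, which gives (a).

Condition (b) holds with (5.3) and $Q^K=P^K_{\theta,u,0}$. Condition (c) holds with $\eta=Cm^2w^2$. As $\lambda\le2$,
$$\mathrm{Cost}\ge\frac c{m^2w^2\delta^2|\ln\varepsilon|}\ge\frac{c\,w^{-2-\lambda}}{m^{2+3\lambda}|\ln\varepsilon|}\ge\frac{c\,\varepsilon^{-(2+\lambda)/(1+s)}}{b^8|\ln\varepsilon|}.$$

*Step 3. The exponent $2+\lambda/2$.* Take $\delta$ as in Step 1 and $U=0$. Compare $W=0$ with $W=6\rho_0\varepsilon\,\zeta(\cdot/\delta)$. Both pairs are admissible, and their VaRs differ by at least $4\varepsilon$.

The monotone coupling of the two sub-densities $g$ moves only points of $[-2\delta,2\delta]$, each by at most $C\varepsilon$. Gaussian rows with means $x$ and $x'$ have divergence $K(x-x')^2/2$. By joint convexity, as in [16], the two row laws have divergence at most $CK\delta\varepsilon^2$. The two full experiments therefore have divergence at most $C\delta\varepsilon^2\,\mathrm{Cost}$.

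An $\varepsilon$-accurate scheme forces their total variation distance to be at least $4/5$. Pinsker's inequality gives $\mathrm{Cost}\ge c\,\varepsilon^{-2}/\delta$, which is (iii). Additive and $b$-bit schemes are special pooled schemes, so the three steps together prove (i) and (ii). ∎

### 5.4 Proof of Theorem 4.3(iii)

The loss now has two modes, and the gap between them contains only rare scenarios with a large inner variance. Let $\pi_-$ and $\pi_+$ be fixed smooth probability densities supported in $[-4,-3]$ and $[3,4]$. Set
$$m'=1,\qquad\delta=1/m,\qquad\mu=\kappa m^3\varepsilon,\qquad\sigma=\mu^{-1/p},$$
so that $\mu\to0$ as $\varepsilon\to0$. Define
$$q=\big((1-\mu)\alpha-\mu\rho_0u\delta\big)\pi_-+\big((1-\mu)(1-\alpha)+\mu\rho_0u\delta\big)\pi_+,$$
$$g=\mu(\rho+k),\qquad k=6(1-\alpha)\varepsilon\mu^{-1}\Psi_\theta''.$$

*Step 1. The models belong to $\mathcal E(p)$.* By (5.2), $|k|\le C\kappa^{-1}\rho\le\rho/2$ and $|k'|\le C$. Thus $g>0$ and $\|g\|_\infty+\|g'\|_\infty\le C\mu$. The densities $f_h$ are positive, uniformly bounded and uniformly Lipschitz. Since $\mu\sigma\le\mu\sigma^2\le1$, Taylor's formula gives
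$$\|f_h-f_0\|_\infty\le C\mu\sigma\sqrt h\le C\sqrt h,\qquad\|F_h-F_0\|_\infty+\|V_h-V_0\|_\infty\le C\mu\sigma^2h\le Ch.$$
Also $\mathbb E[X_0^2]\le C$ and $\mathbb E|\varphi(Y,Z)-X_0|^p=\mathbb E|Z|^p$. Finally, $\mathbb P(|X_h|>4)\le\mu$ gives $|\xi^h_\star|\le4$.

*Step 2. The ES reads the table.* Let $V^u$ be the objective $V_0$ of the model with $k$ deleted, and put $y_u=V^u(u\delta)$. On $[-2,2]$ that model has distribution function $\alpha+\mu\rho_0(x-u\delta)$. Two integrations by parts give $V_0=V^u+6\varepsilon\Psi_\theta$. Hence
$$V_0(x)=y_u+\frac{\mu\rho_0}{2(1-\alpha)}(x-u\delta)^2+6\varepsilon\Psi_\theta(x),\qquad|x|\le2.$$
The last term has slope at most $Cm\varepsilon\le C\mu/\kappa$. So $V_0'(-2)<0<V_0'(2)$, and the convex function $V_0$ attains its minimum in $[-2,2]$. Evaluating at $u\delta$ gives an upper bound, and completing the square gives a lower bound:
$$0\le y_u+6\varepsilon\theta_u-\chi^0_\star\le Cm^2\varepsilon^2/\mu\le\varepsilon.$$
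This is condition (a).

*Step 3. Conclusion.* Condition (b) holds with (5.3), by deleting $k$. By (5.1), condition (c) holds with $\eta=C\mu^2$. Lemma 5.1 yields
$$\mathrm{Cost}\ge\frac{c\,m^2\mu^{-2-2/p}}{|\ln\varepsilon|}\ge\frac{c\,\varepsilon^{-2-2/p}}{b^7|\ln\varepsilon|}.\qquad∎$$

## 6 Conclusion

On every class $\mathcal V(r,s)$ with $A$ large, MLSA with suitable sample sizes and gain is optimal among additive VaR estimators, up to a logarithm. Where it is polynomially slower than pooled estimation, no change of solver, step size, weights or coupling within the levels can close the gap. Two classes with a first-order bias show how large the gap can be:
$$\boxed{\begin{aligned}\text{VaR on }\mathcal V(1,0):&\quad\mathrm{Cost}_{\rm pooled}\le C\varepsilon^{-5/2}\ \ll\ c\,\varepsilon^{-3}/|\ln\varepsilon|\le\mathrm{Cost}_{\rm additive},\\ \text{ES on }\mathcal E(2):&\quad\mathrm{Cost}_{\rm pooled}\le C\varepsilon^{-2}|\ln\varepsilon|^2\ \ll\ c\,\varepsilon^{-3}/|\ln\varepsilon|\le\mathrm{Cost}_{\rm additive}.\end{aligned}}$$
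These are worst-case statements, and the hard models depend on $\varepsilon$. We leave open whether additive schemes can gain the remaining factor $|\ln\varepsilon|$.

## Appendix A: Proof of Proposition 3.2

*Step 0. Preliminaries.* Put $G_h(x)=F_h(\xi^h_\star+x)-\alpha$. This function is nondecreasing, vanishes at $0$ and has slope at least $1/A$ on $[-1,1]$. Hence
$$\operatorname{sign}(x)\,G_h(x)\ge(|x|\wedge1)/A.\tag{A.1}$$
We have $|G_0(\xi^h_\star-\xi^0_\star)|\le A\tau$ and $|\xi^h_\star-\xi^0_\star|\le2A$. So (A.1) gives $|\xi^h_\star-\xi^0_\star|\le2A^3\tau$.

As in [9], Chebyshev's inequality given $Y$ yields, for every $\xi$,
$$\mathbb E\big|\mathbf 1_{\{X_h\le\xi\}}-\mathbf 1_{\{X_0\le\xi\}}\big|\le\mathbb E\Big[1\wedge\frac h{(X_0-\xi)^2}\Big]\le4A\sqrt h.\tag{A.2}$$

We also use a form of Chung's lemma. Let $n_0\ge3$ and $v_n,\beta_n\ge0$, with $n^2\beta_n$ nondecreasing. Then
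$$v_n\le\Big(1-\frac3n\Big)v_{n-1}+\frac{\beta_n}n\ \ (n>n_0)\quad\Longrightarrow\quad n^2v_n\le\max\{n_0^2v_{n_0},n^2\beta_n\}\ \ (n\ge n_0).\tag{A.3}$$
Indeed, $1-3/n\le(1-1/n)^3$, so $n^2v_n$ is at most a convex combination of $(n-1)^2v_{n-1}$ and $n^2\beta_n$. In our applications $v_n\le C$ for $n\le n_0$, because the increments in (2.1) are bounded.

*Step 1. Moments.* As in [2], we use Lyapunov functions of exponential growth. Let $\Lambda_i=\sinh^{2i}$ for $i=1,2$. Since $(|x|\wedge1)\coth|x|\ge1$, (A.1) gives $\Lambda_i'G_h\ge2i\Lambda_i/A$. Moreover,
$$\Lambda_1''=2+4\Lambda_1,\qquad\Lambda_2''=12\Lambda_1+16\Lambda_2,$$
and $|\sinh(x+y)|\le C(|\sinh x|+|y|)$ for $|y|\le\gamma$. Put $v_n^{(i)}=\mathbb E\Lambda_i(e^h_n)$. Taylor's formula and $\gamma\ge2A$ give
$$v^{(1)}_n\le\Big(1-\frac4n+\frac C{n^2}\Big)v^{(1)}_{n-1}+\frac C{n^2},\qquad v^{(2)}_n\le\Big(1-\frac8n+\frac C{n^2}\Big)v^{(2)}_{n-1}+\frac C{n^2}\Big(v^{(1)}_{n-1}+\frac1{n^2}\Big).$$
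By (A.3), $v_n^{(1)}\le C/n$, and then $\mathbb E[(e^h_n)^4]\le v^{(2)}_n\le C/n^2$.

*Step 2. The difference of the drifts.* Put $R=G_h-G_{2h}$. Then
$$R(x)=\int_0^x\big[f_h(\xi^h_\star+y)-f_h(\xi^{2h}_\star+y)\big]dy+\int_0^x(f_h-f_{2h})(\xi^{2h}_\star+y)\,dy.$$
The first integral also equals $\int_{\xi^{2h}_\star}^{\xi^h_\star}[f_h(y+x)-f_h(y)]\,dy$. Using both expressions,
$$|R(x)|\le C\min\{\tau^s|x|,\tau|x|^s\}+Ch^{r/2}|x|.\tag{A.4}$$

*Step 3. The coupled recursions.* Let $D_n=e^h_n-e^{2h}_n$. For $n\ge2$, abbreviate $e=e^h_{n-1}$, $e'=e^{2h}_{n-1}$ and $D=e-e'$. Then $D_n=D-\frac\gamma n\Delta$, where $\Delta$ is the difference of the two indicators in (2.1).

Given the past, $\Delta$ has mean $G_h(e)-G_h(e')+R(e')$. By (A.2), the bound on $f_0$ and $\tau\le\sqrt h$, its conditional second moment is at most $C(\sqrt h+|D|)$. Furthermore,
$$D\,(G_h(e)-G_h(e'))\ge\big(D^2-4e^4-4e'^4\big)/A.$$
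If $|e|,|e'|\le1$, this follows from the slope bound. Otherwise the right-hand side is nonpositive.

Expand $D_n^2$, and use Step 1 together with
$$2|DR(e')|\le\frac{D^2}{4A}+4AR(e')^2,\qquad\frac{C|D|}{n^2}\le\frac{\gamma D^2}{4An}+\frac{C'}{n^3}.$$
This gives
$$\mathbb E[D_n^2]\le\Big(1-\frac{3\gamma}{2An}\Big)\mathbb E[D_{n-1}^2]+\frac Cn\Big(\mathbb E[R(e')^2]+\frac{\sqrt h}n+\frac1{n^2}\Big).$$
By (A.4) and Step 1, (A.3) applies with
$$\beta_n=C\big(h^{\bar r}n^{-1}+n^{-2}+\min\{\tau^{2s}n^{-1},\tau^2n^{-s}\}\big).$$
This proves (3.1). ∎

## Appendix B: Proof of Theorem 3.3

(i) Let $L$ be the least integer with $h_L\le\varepsilon^\lambda$, so that the bias is $O(\varepsilon)$. Put $w=\varepsilon^{1/(1+s)}$ and $x_\ell=h_\ell^{1/\lambda}/w$. Take $N_\ell=\lceil N_\ell'+N_\ell''\rceil$, where
$$N_\ell'=\varepsilon^{-2}h_\ell^{\bar r}\,2^{(L-\ell)/4},\qquad N_\ell''=w^{-2}\min\{x_\ell^3,x_\ell^{3\lambda/4}\}.$$
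We add the $L^2$ errors of the levels. Level $0$ contributes $O(\varepsilon)$, because $N_0\ge\varepsilon^{-2}$.

The first term of (3.1) is at most $\varepsilon2^{-(L-\ell)/8}$. Since $h_\ell^{\bar r}\ge h_L^{1/2}\ge c\varepsilon$, the second is at most $C\varepsilon2^{-(L-\ell)/4}$.

If $s\ge\lambda/4$, the third term is dominated by the first. Suppose that $s<\lambda/4$, so that $s<1/2$.

- If $x_\ell\ge1$, the first entry of the minimum is at most $\varepsilon x_\ell^{s-3\lambda/8}\le\varepsilon x_\ell^{-\lambda/8}$.
- If $x_\ell<1$, the second entry is at most $\varepsilon x_\ell^{1-3s/2}\le\varepsilon x_\ell^{1/4}$.

The sequence $(x_\ell)$ is geometric, so the total error is $O(\varepsilon)$.

For the cost, geometric summation gives
$$\sum_\ell\frac{N_\ell'}{h_\ell}\le C\varepsilon^{-2}h_L^{\bar r-1}\le C\varepsilon^{-\max\{2+\lambda/2,\,2\lambda\}},$$
$$\sum_\ell\frac{N_\ell''}{h_\ell}=w^{-2-\lambda}\sum_\ell\min\{x_\ell^{3-\lambda},x_\ell^{-\lambda/4}\}\le C\varepsilon^{-\frac{2+\lambda}{1+s}}.$$
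Rounding adds $O(\varepsilon^{-\lambda})$.

(ii) Given $\eta\in(0,1]$, let $L\ge0$ be the least integer with $h_L\le\eta^\lambda$, and let $N_\ell=\lceil\eta^{-2}h_L^{-1/4}h_\ell^{3/4}\rceil$. Let $\widehat F_\eta(x)$ be the multilevel average of the differences $\mathbf 1_{\{X_{h_\ell}\le x\}}-\mathbf 1_{\{X_{h_{\ell-1}}\le x\}}$, with the second indicator omitted at level $0$. By (A.2), it estimates $F_0(x)$ with $L^2$ error at most $C\eta$, uniformly in $x$. Its cost is at most $C\eta^{-2-\lambda/2}$.

Put $\varrho=1-1/(2A^3)$ and $\eta_j=\varrho^{j/2}$, and let $\Pi$ be the projection on $[-A,A]$. With fresh rows at each step, iterate
$$z_0=0,\qquad z_{j+1}=\Pi\big(z_j-(\widehat F_{\eta_j}(z_j)-\alpha)/A\big).$$
By (A.1), the ratio $(F_0(z)-\alpha)/(z-\xi^0_\star)$ lies in $[1/(2A^2),A]$ for $|z|\le A$, $z\neq\xi^0_\star$. Therefore
$$\|z_{j+1}-\xi^0_\star\|_2\le\varrho\|z_j-\xi^0_\star\|_2+C\eta_j,$$
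whence $\|z_j-\xi^0_\star\|_2\le C\eta_j$. Stop at the first $j$ with $\eta_j\le\varepsilon$. All sample sizes are deterministic, and the costs sum geometrically to $O(\varepsilon^{-2-\lambda/2})$. ∎

## Appendix C: Proof of Proposition 4.2

(i) On $[-A,A]$, $\widehat V$ is unbiased for $V_{h_L}$. We have
$$(x-\xi)^+-(x'-\xi)^+=(x-x')\int_0^1\mathbf 1_{\{x'+t(x-x')>\xi\}}\,dt.$$
By Jensen's inequality it suffices to fix $t$. We must then bound the centred version of a process $\sum_ia_i\mathbf 1_{\{S_i>\xi\}}$, where the pairs $(a_i,S_i)$ are independent.

Symmetrise with independent random signs, condition on the pairs and sort the $S_i$. The process becomes a sequence of partial sums. Doob's inequality bounds the expected squared supremum of the centred process by $16\sum_i\mathbb E[a_i^2]$. Level $0$ contributes at most $C/N_0$ to this sum, and level $\ell\ge1$ at most $Ch_\ell/N_\ell$.

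(ii) We use the dual representation [6]
$${\rm ES}(X)=\max\big\{\mathbb E[Xw]:0\le w\le(1-\alpha)^{-1},\ \mathbb E[w]=1\big\}.$$
It also applies under the empirical measure $\mathbb P_N$. Put $\Delta=X-X'$ and $X^t=X'+t\Delta$. The maps $t\mapsto{\rm ES}(X^t)$ and $t\mapsto\widehat{\rm ES}_N(X^t)$ are convex and Lipschitz. Where they are differentiable, their derivatives are $\mathbb E[\Delta w]$ and $\mathbb P_N[\Delta\widehat w]$, for any maximisers $w$ and $\widehat w$. By Fubini's theorem, it suffices to bound the mean absolute difference of these two quantities for fixed $t$.

After enlarging the probability space, write $X^t$ as a nondecreasing function of a uniform variable $U$. Take $w=\mathbf 1_{\{U>\alpha\}}/(1-\alpha)$. Define $\widehat w$ by giving the weight $1/(1-\alpha)$ to the samples in decreasing order of $U_i$, until the total weight is $N$. The last weight may be fractional.

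Both $(w_i)$ and $(\widehat w_i)$ fill the same ordered list from the top, so all the nonzero differences $\widehat w_i-w_i$ have the same sign. Hence
$$\mathbb E\,\mathbb P_N|\widehat w-w|=\mathbb E|1-\mathbb P_Nw|\le CN^{-1/2}.$$
The weights are bounded, so Hölder's inequality gives
$$\mathbb E\big|\mathbb P_N[\Delta(\widehat w-w)]\big|\le C\|\Delta\|_pN^{-\frac{p-1}{2p}}.$$
Finally, $\mathbb E|\mathbb P_N[\Delta w]-\mathbb E[\Delta w]|\le C\|\Delta\|_2N^{-1/2}$. Add the two bounds and integrate over $t\in[0,1]$. ∎

## Appendix D: Proof of Lemma 5.1

Call a level *coarse* if $K_j\le K_*$, and *fine* otherwise.

*Step 1. Two short messages suffice.* We define one message from the coarse levels and one from the fine levels, each of at most $b$ bits. Whenever the scheme errs by at most $\varepsilon$, these messages, together with $S$ and $(u,t)$, will determine $\theta_{u,t}$.

For a $b$-bit scheme, concatenate the reports within each group. By (a), the sign of the output minus $y_{u,t}$ is $\theta_{u,t}$.

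For an additive scheme, let $T_{\rm c}$ and $T_{\rm f}$ be the sums over the two groups. The messages are $\lfloor T_{\rm c}/\varepsilon\rfloor$ and $\lfloor T_{\rm f}/\varepsilon\rfloor$ modulo $32$, which take $b=5$ bits each. The number
$$J=\lfloor T_{\rm c}/\varepsilon\rfloor+\lfloor T_{\rm f}/\varepsilon\rfloor+1-y_{u,t}/\varepsilon$$
lies within $2$ of $\theta_{u,t}z/\varepsilon$. Thus $\theta_{u,t}J\in[1,15]$. The messages determine $J$ modulo $32$, and hence its sign.

*Step 2. An ideal experiment.* Draw the coarse rows from $Q^{K_j}$ and the fine rows from $P^{K_j}_{\theta,0,t}$ instead. The expected number of coarse rows is at most $\mathrm{Cost}$, and that of fine rows is at most $\mathrm{Cost}/K_*$. By the chain rule, the divergence of the true experiment from the ideal one is at most
$$\mathrm{Cost}\cdot(C\varepsilon^5+\eta/K_*).$$
Suppose that this is at most $1/50$. By Pinsker's inequality, the total variation distance is at most $1/10$. In the ideal experiment, the rule of Step 1 then recovers $\theta_{u,t}$ with probability at least $4/5$, for every $(\theta,u,t)$.

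*Step 3. Counting.* Take $\theta$ uniform and independent of $S$. In the ideal experiment, the law of the coarse message does not involve $t$, and that of the fine message does not involve $u$. Given $(\theta,S)$, draw independently one coarse message $M_u$ for each $u$ and one fine message $M'_t$ for each $t$. Let $\mathbf M$ be the collection of all these messages.

Each pair $(M_u,M_t')$ has the law of the ideal experiment at $(u,t)$. Every entry of $\theta$ can therefore be recovered from $(\mathbf M,S)$ with error probability at most $1/5$. Let $H_2$ be the binary entropy in bits. Fano's inequality and subadditivity of entropy give
$$I(\theta;\mathbf M\mid S)\ge mm'\big(1-H_2(1/5)\big)>mm'/4.$$

If $m'=m$, then $\mathbf M$ has at most $2mb$ bits, so $m<8b$. If $m'=1$, the coarse messages are independent of $(\theta,M_0')$ given $S$. The information is then at most $b$, so $m<4b$. Both conclusions contradict $m=8b$. Hence $\mathrm{Cost}\cdot(C\varepsilon^5+\eta/K_*)>1/50$. ∎

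## Appendix E: Proof of Lemma 5.2

From $1+(x-y)^2\le2(1+x^2)(1+y^2)$ and Jensen's inequality,
$$\rho*\mathcal N_v(x)\ge c\,(1+v)^{-2}(1+x^2)^{-2}.$$
Since $\int(1+x^2)|k(x)|\,dx\le C$, the functions $\widehat k$, $\widehat k'$ and $\widehat k''$ are bounded by $C$. By Plancherel's identity, the integral in the lemma is at most
$$C(1+v)^2\int\Big|(1-\partial_\omega^2)\big(\widehat k(\omega)e^{-v\omega^2/2}\big)\Big|^2d\omega\le C(1+v)^4\int_{|\omega|\ge1/\delta}(1+v\omega^2)^2e^{-v\omega^2}\,d\omega.$$
On this domain the last integrand is at most $Ce^{-v/(2\delta^2)}e^{-v\omega^2/4}$. The whole expression is thus at most
$$C(1+v)^4v^{-1/2}e^{-v/(2\delta^2)}\le C|\ln\varepsilon|^4\,\varepsilon^{-1}\varepsilon^7\le C\varepsilon^5.\qquad∎$$
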